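# Superlinear convergence for strongly monotone variational and quasi-variational inequalities with generic data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study finite-dimensional variational inequalities with operator $g(x)-b$, where $g$ is Lipschitz continuous and strongly monotone. No differentiability is assumed. The method of Nesterov and Scrimali solves them at a linear rate. We present a randomized method that keeps this rate, up to a constant factor, for every $b$. For almost every $b$, with probability one, it reaches accuracy $\epsilon\to0$ in
$$(2+o(1))\,\frac{\ln(1/\epsilon)}{\ln\ln(1/\epsilon)}$$
computations of the operator and projections. We prove that the constant $2$ is optimal in every dimension and for every condition number $\gamma>1$. If $b$ carries Gaussian noise of size $\sigma$, a variant of the method needs on average $\log_2(\sigma/\epsilon)$ computations plus a term independent of $\epsilon$. This term is polynomial in $\gamma$ and nearly linear in the dimension, and linear growth in the dimension is unavoidable. The results extend to quasi-variational inequalities under the Nesterov–Scrimali condition, when the feasible sets are also translated by a generic vector.

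**Keywords:** variational inequality, quasi-variational inequality, superlinear convergence, quasi-Newton methods, smoothed analysis, lower complexity bounds.

## 1 Introduction

### 1.1 Motivation

Nesterov and Scrimali [12] showed that a strongly monotone variational inequality (VI) with condition number $\gamma$ can be solved in $O(\gamma\ln\frac1\epsilon)$ computations of the operator. They also treated quasi-variational inequalities (QVI) whose feasible sets vary at a rate $\alpha<1/\gamma$. Their estimate for this case is $O(\frac\gamma\delta\ln\frac{2\gamma}\delta\ln\frac1\epsilon)$, where $\delta=1-\alpha\gamma$.

Wachsmuth [16] proved that the condition $\alpha<1/\gamma$ is sharp. The guarantees of later schemes for VI [6] and QVI [8, 17] are again linear. The same is true of cutting-plane methods [10], whose rate depends on the dimension. The factor $\gamma$ cannot be improved in an estimate valid for all instances in all dimensions [11, 1].

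The known superlinear results require more regularity. The nonsmooth Newton method [13] needs semismoothness and generalized Jacobians. The local theory of quasi-Newton methods for nonsmooth equations [7] needs a strong derivative at the solution. The closest result to ours is due to Jiang and Mokhtari [9]. For unconstrained strongly monotone equations with a Lipschitz condition on the Jacobian, they combine a global linear rate with an explicit superlinear one. However, under the assumptions of [12], all these regularity conditions can fail at *every* point. An example is a function of one variable whose derivative takes each of two positive values on a set of positive measure in every interval.

In this paper we show that the assumptions of [12] already suffice for superlinear convergence, outside a null set of right-hand sides. We also find the best possible rate. After $N$ computations the error is
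$$N^{-(\frac12+o(1))N}.$$
The operator and the feasible sets remain arbitrary, and only a translation of the data is generic, in the spirit of smoothed analysis [15]. This differs from average-case results on zero finding, such as [5], in which the whole function is random.

Our improvement concerns high accuracy in finite dimension. We do not improve the worst-case estimates. The methods work in exact arithmetic and store a square matrix.

### 1.2 Contents

In Section 2 we consider an equation with a bi-Lipschitz map, for which a linearly convergent procedure is available. Our method makes quasi-Newton steps from randomly displaced points and calls the procedure only when these steps fail. The matrix update is a damped form of Broyden's second update [2], and we measure its progress in the Frobenius norm, as in [3, 9]. Smoothness is replaced by the fact that the averages of the Jacobian over nested cubes form a bounded martingale. This idea comes from quantitative differentiation theory; compare [4].

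In Sections 3 and 4 we apply the method to VI and QVI. Our main results are Theorems 4 and 5. In Section 5 we prove that the superlinear rate is optimal, and that the dimension dependence of our average estimate is optimal up to logarithms.

### 1.3 Notation

We work in $E=\mathbb R^n$ with the standard Euclidean norm. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. The projection onto a closed convex set $Q$ is $\pi_Q$. After dividing $g$ by its Lipschitz constant, our assumptions on the operator read
$$\|g(x)-g(y)\|\le\|x-y\|,\qquad \langle g(x)-g(y),x-y\rangle\ge\tfrac1\gamma\|x-y\|^2.\tag{1.1}$$
A *call* consists of at most one computation of $g$ and one projection. The letter $C$ denotes absolute constants, which may change from line to line.

A *power of two* is a number $2^i$ with $i\in\mathbb Z$. For a power of two $\ell$, the *dyadic cubes* of side $\ell$ in $\mathbb R^d$ are the sets $\ell(j+[0,1)^d)$, $j\in\mathbb Z^d$. We write $[y]_\ell=\ell j$ if $y$ lies in this cube.

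A random vector is *$\sigma$-diffuse* if its coordinates are independent and have unimodal densities bounded by $1/\sigma$. Examples are a Gaussian vector with any mean and covariance $\sigma^2I$, and a uniform point of a coordinate cube of side $\sigma$. The random choices of a method are independent of the data.

## 2 Solving bi-Lipschitz equations

Consider the equation $F(z)=b$, where $F:\mathbb R^d\to\mathbb R^d$ is a bijection whose inverse $H$ satisfies
$$\|y-y'\|\le\|H(y)-H(y')\|\le\kappa\|y-y'\|.\tag{2.1}$$
Here $\kappa\ge2$ is a power of two. One value of $F$ costs one call. We also assume a deterministic measurable *basic procedure* $\mathcal P$ such that, for all $z,y$ and $\eta\in(0,\frac12]$,
$$\|\mathcal P(z,y,\eta)-H(y)\|\le\eta\|z-H(y)\|.\tag{2.2}$$
Its cost is at most $\tau\ln(\kappa/\eta)$ calls, where $\tau\ge1$.

The Jacobian $H'$ exists almost everywhere. Let $A^\ell(y)$ be its average over the dyadic cube of side $\ell$ containing $y$. Then $\|A^\ell(y)\|\le\kappa$. Our first lemma says that $H$ is nearly affine between two scales at which these averages are close.

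**Lemma 1** *Let $\ell'\le\ell$ be powers of two, and let $b$ be uniform in a dyadic cube of side $\ell$. Put $A=A^\ell(b)$ and $\bar b=[b]_{\ell'}$. Then, for every fixed $v\in\mathbb R^d$,*
$$\mathbb E\|H(\bar b+v)-H(\bar b)-Av\|^2\le2\,\mathbb E\|(A^{\ell'}(b)-A)v\|^2+128\kappa^2d^2\Big(\ell'\|v\|+\frac{\|v\|^3}{\ell}\Big).\tag{2.3}$$

**Proof:**
The left-hand side is at most $4\kappa^2\|v\|^2$, so we may assume $\|v\|\ge\ell'$. Put $h=(\ell'\|v\|)^{1/2}$, so that $\ell'\le h\le\|v\|$. Let $H_h(y)$ be the average of $H$ over $y+[0,h]^d$. Replacing $H(\bar b+v)-H(\bar b)$ by $H_h(b+v)-H_h(b)$ makes an error of at most $4\kappa\sqrt d\,h$.

The matrix $H_h'(y)$ is the average of $H'$ over $y+[0,h]^d$. Whole dyadic cubes of side $\ell'$ cover this set except for a fraction at most $2d\ell'/h$. On each of them $H'-A^{\ell'}$ has zero mean. Hence replacing $H'$ by $A^{\ell'}$ changes the average by at most $4\kappa d\ell'/h$ in norm. Integrating along $v$, we get
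$$H(\bar b+v)-H(\bar b)-Av=\int_0^1h^{-d}\!\!\int_{[0,h]^d}\big(A^{\ell'}(b+tv+u)-A\big)v\,du\,dt+\Delta,\qquad\|\Delta\|\le8\kappa dh.$$

For fixed $w=tv+u$, the point $b+w$ leaves the large cube with probability at most $\|w\|_1/\ell\le2d\|v\|/\ell$. Inside this cube its density does not exceed that of $b$. Thus
$$\mathbb E\|(A^{\ell'}(b+w)-A)v\|^2\le\mathbb E\|(A^{\ell'}(b)-A)v\|^2+8\kappa^2d\|v\|^3/\ell.$$
Jensen's inequality now gives (2.3). $\Box$

In Lemma 1 the vector $v$ cannot depend on $b$, whereas the errors of a method do. Random displacements will remove this dependence.

**Lemma 2** *Let $Z$ be a standard Gaussian vector, $\lambda\ge8$ and $\|h\|\le1/\lambda$. For any measurable $\phi:\mathbb R^d\to[0,1]$,*
$$\mathbb E\,\phi(h\pm Z)\le e\,\mathbb E\,\phi(Z)+e^{-\lambda}.$$

**Proof:**
By symmetry, it suffices to consider the plus sign. The ratio of the densities of $h+Z$ and $Z$, evaluated at $h+Z$, is $\exp(\langle Z,h\rangle+\frac12\|h\|^2)$. It exceeds $e$ only if $\langle Z,h\rangle>\frac12$. This event has probability at most $e^{-\lambda^2/8}\le e^{-\lambda}$. $\Box$

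We now describe the method. Its parameters are the number $\nu\in\{1,2\}$ of calls per step, powers of two $q\le\frac12$ and $R_0$, and an integer $m$ such that
$$p\stackrel{\rm def}{=}q^m\le\Big(\frac q{\kappa d\tau}\Big)^{c_0}.\tag{2.4}$$
Here $c_0$ is a sufficiently large absolute constant. Put
$$\lambda=\ln\tfrac1p,\qquad R_k=(2\kappa p)^kR_0,\qquad b_k=[b]_{p^2R_k}.$$
Let $C_k$ be the dyadic cube of side $p^2R_k$ containing $b$. By (2.4), we have
$$\lambda\ge8,\qquad m\le\tfrac32\lambda,\qquad4\kappa\le p^{-1/2},\qquad2^{11}\kappa^2d^2p\le1.\tag{2.5}$$

> **Quasi-Newton method with repairs** $\qquad$ (2.6)
>
> **Input:** A point $z_0$ with $\|z_0-H(y)\|\le R_0$ for all $y\in C_0$. Set $M_0=0\in\mathbb R^{d\times d}$.
>
> **Stage $k\ge0$:** Set $x_0=z_k$ and $\rho_i=q^iR_k$ for $0\le i\le m$.
>
> **1. Steps.** For $i=0,\dots,m-1$, draw a new standard Gaussian vector $Z_i$ and compute
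> $$\begin{array}{lll}\nu=1:&w_i=x_i+\lambda\rho_iZ_i,&r_i=F(w_i)-b_k,\\[1mm] \nu=2:&w_i=x_i,&r_i=\frac12F(x_i+\lambda\rho_iZ_i)+\frac12F(x_i-\lambda\rho_iZ_i)-b_k.\end{array}$$
> In both cases, set $x_{i+1}=w_i-M_kr_i$.
>
> **2. Test.** If $\|F(x_m)-b_k\|\le\rho_m$, set $z_{k+1}=x_m$ and $M_{k+1}=M_k$.
>
> **3. Repair.** Otherwise, set $z_{k+1}=\mathcal P(z_k,b_k,p/4)$. For the smallest $i\ge0$ with $\|x_{i+1}-z_{k+1}\|>\frac34\rho_{i+1}$, set
> $$M_{k+1}=M_k+\frac{(x_{i+1}-z_{k+1})\,r_i^T}{\max\{\rho_i,\|r_i\|\}^2}.$$

Stage $k$ uses only the rounded right-hand side $b_k$. This prevents the matrix from being correlated with later changes of the averaged Jacobian.

To start from a fixed point $\bar z$, we take
$$z_0=\mathcal P(\bar z,b_0,\eta),\qquad\eta=\frac{R_0}{2R_0+2\kappa\|F(\bar z)-b_0\|}.\tag{2.7}$$
Then $\|z_0-H(b_0)\|\le R_0/2$, and the input condition follows from (2.1) and (2.5). With $D=\|F(\bar z)-b\|$, this costs at most $C\tau\ln(\kappa(2+D/R_0))$ calls.

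**Lemma 3** *For every $b$ and all random choices, method (2.6) is well defined, and*
$$\|z_{k+1}-H(y)\|\le R_{k+1}\quad\forall y\in C_k.$$
*A stage takes $\nu m+1$ calls, plus at most $2\tau\lambda$ calls if a repair is made. Its total cost is at most $C\tau\ln(R_k/R_{k+1})$.*

**Proof:**
By induction, $\|z_k-H(b_k)\|\le R_k$. If the test is passed, then $\|z_{k+1}-H(b_k)\|\le\kappa\rho_m$. Otherwise,
$$\|z_{k+1}-H(b_k)\|\le\tfrac14\rho_m.\tag{2.8}$$
In this case $\|x_m-H(b_k)\|>\rho_m$ by (2.1), so the index required in the repair exists.

In both cases, for $y\in C_k$,
$$\|z_{k+1}-H(y)\|\le\kappa pR_k+\kappa\sqrt d\,p^2R_k\le R_{k+1}.$$
Finally, (2.5) gives $\ln(4\kappa/p)\le2\lambda$ and $\ln(R_k/R_{k+1})\ge\lambda/2$. $\Box$

The central estimate bounds the cost of the repairs.

**Theorem 1** *Let $b$ have a density that is constant on each dyadic cube of side $R_0/p$. Let $z_0$ be a function of $b_0$ and of earlier random choices independent of $b$. Then the expected number of calls spent on repairs in the first $K$ stages is at most*
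$$C\tau\kappa^4\lambda^8d^{\,3-\nu}q^{-2}+\sqrt p\,K.\tag{2.9}$$

**Proof:**
*1. The martingale.* Put
$$A_k=A^{p^2R_k}(b),\qquad\bar A_k=A^{R_k/p}(b),\qquad v_k=\mathbb E\|A_k-\bar A_k\|_F^2.$$
For $\ell\le R_0/p$ we have $A^\ell(b)=\mathbb E(H'(b)\mid[b]_\ell)$. As $\ell$ decreases, these matrices form a martingale with $\|A^\ell(b)\|_F^2\le\kappa^2d$. Its increments are orthogonal, and $R_{k+6}/p\le p^2R_k$ by (2.5). Therefore
$$\sum_k\mathbb E\|A_{k+1}-A_k\|_F^2\le\kappa^2d,\qquad\sum_kv_k\le6\kappa^2d.\tag{2.10}$$
The matrix $M_{k+1}$ is a function of $b_k$ and of random choices independent of $b$. Hence
$$\mathbb E\|M_{k+1}-A_{k+1}\|_F^2=\mathbb E\|M_{k+1}-A_k\|_F^2+\mathbb E\|A_{k+1}-A_k\|_F^2.\tag{2.11}$$

*2. The nonlinearity met in one stage.* Fix $k$, and put $z^*=H(b_k)$ and
$$V=\mathbb E\big(\|A_k-\bar A_k\|_F^2\ \big|\ [b]_{R_k/p}\big).$$
Condition on a cube of side $R_k/p$ with $V\le\frac1{16}$, and use Lemma 1 with $\ell'=p^2R_k$. For $\|v\|=R_k$, the right-hand side of (2.3) is at most $\frac14R_k^2$, by (2.5). Since $\|H(b_k+v)-H(b_k)\|\ge R_k$, we obtain $\|\bar A_kv\|\ge\frac12R_k$. Thus $\|\bar A_k^{-1}\|\le2$.

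On such a cube, define
$$\omega(u)=\|H(b_k+\bar A_k^{-1}u)-z^*-u\|.$$
Since $F$ is $1$-Lipschitz,
$$\|F(z^*+u)-b_k-\bar A_k^{-1}u\|\le\omega(u).\tag{2.12}$$
Apply Lemma 1 to $v=\lambda\rho_i\bar A_k^{-1}Z$, where $Z$ is an independent standard Gaussian vector, and average over $Z$. We have $pR_k\le\rho_i\le R_k$, $\mathbb E\|Z\|\le\sqrt d$ and $\mathbb E\|Z\|^3\le3d^{3/2}$. Conditionally on the cube, this gives
$$\mathbb E\,\frac{\omega(\lambda\rho_iZ)^2}{\rho_i^2}\le8\lambda^2V+C\lambda^3\kappa^2d^4p.\tag{2.13}$$

Define a random variable $X_k\in[0,1]$ as follows. Put $X_k=1$ if $V>\frac1{16}$, or if $\|Z_i\|>\sqrt d+\lambda$ for some $i$. Otherwise, put
$$X_k=\min\Big\{1,\ \sum_{i<m:\ \|x_i-z^*\|\le\rho_i}\ \sum_\pm\frac{\omega(x_i-z^*\pm\lambda\rho_iZ_i)^2}{\rho_i^2}\Big\}.$$
The first event has probability at most $16v_k$. By Gaussian concentration, the second has probability at most $me^{-\lambda^2/2}\le mp$.

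For a term of the sum, condition on $b$ and on the random choices preceding $Z_i$. Then $h=(x_i-z^*)/(\lambda\rho_i)$ is fixed, and $\|h\|\le1/\lambda$. Use Lemma 2 with $\phi(y)=\min\{1,\omega(\lambda\rho_iy)^2/\rho_i^2\}$, and then (2.13). There are at most $2m\le3\lambda$ terms, so
$$\mathbb EX_k\le C\lambda^3v_k+C\lambda^4\kappa^2d^4p.\tag{2.14}$$

*3. The effect of a repair.* Suppose that stage $k$ makes a repair with index $i$. Put
$$u=x_{i+1}-z_{k+1},\qquad s=\max\{\rho_i,\|r_i\|\},\qquad\zeta=w_i-z^*-A_kr_i.$$
The choice of $i$, together with (2.8) and Lemma 3, gives
$$\|x_i-z^*\|\le\rho_i,\qquad\|u\|>\tfrac34q\rho_i,\qquad\|z^*-z_{k+1}\|\le\tfrac13\|u\|.$$
Note that $(A_k-M_k)r_i=u-\zeta-(z^*-z_{k+1})$. Therefore
$$\begin{aligned}\|M_{k+1}-A_k\|_F^2-\|M_k-A_k\|_F^2&\le\frac{\|u\|^2-2\langle(A_k-M_k)r_i,u\rangle}{s^2}\\&\le\frac{2\|\zeta\|\|u\|-\frac13\|u\|^2}{s^2}\le\frac{6\|\zeta\|^2-\frac16\|u\|^2}{s^2}.\end{aligned}\tag{2.15}$$

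We always have $\|\zeta\|\le2\kappa s$. Indeed, $\|w_i-z^*\|\le\kappa\|r_i\|$ if $\nu=1$, and $\|w_i-z^*\|\le\rho_i$ if $\nu=2$.

Suppose in addition that $X_k<1$. Averaging (2.12) over the $\nu$ query points of step $i$, we get
$$\|r_i-\bar A_k^{-1}(w_i-z^*)\|\le\sqrt{X_k}\,\rho_i.\tag{2.16}$$
Hence $\|\zeta\|\le(\kappa\sqrt{X_k}+\|A_k-\bar A_k\|_F)\,s$. If $\nu=2$, then (2.16) also gives $s\le3\rho_i$. If $\nu=1$, then $s\le(1+\lambda\|Z_i\|)\rho_i\le3\lambda^2\sqrt d\,\rho_i$. In both cases,
$$\frac{\|u\|^2}{6s^2}\ge\theta\stackrel{\rm def}{=}\frac{q^2}{96\lambda^4d^{\,2-\nu}}.$$

Let $I_k$ be the indicator of a repair at stage $k$. Substituting these bounds into (2.15), and treating the cases $X_k<1$ and $X_k=1$ separately, we obtain for every stage
$$\|M_{k+1}-A_k\|_F^2\le\|M_k-A_k\|_F^2+25\kappa^2X_k+12\|A_k-\bar A_k\|_F^2-\theta I_k.\tag{2.17}$$
In particular, each $M_k$ is bounded, so the expectations in (2.11) are finite.

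*4. Summation.* Take expectations in (2.17) and sum over $k<K$. By (2.10), (2.11), (2.14) and $\|M_0-A_0\|_F^2\le\kappa^2d$,
$$\theta\sum_{k<K}\mathbb EI_k\le C\lambda^3\kappa^4d+C\lambda^4\kappa^4d^4pK.$$
Each repair costs at most $2\tau\lambda$ calls. This gives the first term of (2.9), plus at most $C\tau\lambda^9\kappa^4d^5q^{-2}pK$. For $c_0$ large enough, (2.4) makes the latter at most $\sqrt p\,K$. $\Box$

With a constant $q$, we obtain an estimate in which the conditioning enters additively.

**Theorem 2** *Let $b$ be $\sigma$-diffuse and $0<\epsilon\le\sigma$. Take $\nu=2$, $q=\frac18$, the smallest $m$ satisfying (2.4), and the largest power of two $R_0\le p\sigma/d$. Run (2.6), (2.7) until $R_k\le\epsilon$. Then $\|z_k-H(b)\|\le\epsilon$, and the expected number of calls is at most*
$$\log_2\frac\sigma\epsilon+C\tau\kappa^4d\,\ln^8(\kappa d\tau)+C\tau\,\mathbb E\ln\Big(2+\frac D\sigma\Big).\tag{2.18}$$

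**Proof:**
The accuracy follows from Lemma 3. We have $\lambda\le C\ln(\kappa d\tau)$, so the last two terms of (2.18) cover the cost of (2.7).

Put $\ell=R_0/p\le\sigma/d$. The density of each coordinate of $b$ has total variation at most $2/\sigma$. Its upper step approximation on the grid of side $\ell$ therefore has integral at most $1+2/d$. Thus the density of $b$ is at most $e^2$ times a density to which Theorem 1 applies.

The number $K$ of stages is deterministic, and $e^2\sqrt p\le1$. Hence the expected cost of all stages is at most
$$(2m+2)K+C\tau\kappa^4\lambda^8d.$$
By (2.4), each stage decreases $\log_2R_k$ by $3m-\log_2(2\kappa)\ge2m+2$. Therefore $(2m+2)K\le\log_2(\sigma/\epsilon)+2m+2$. $\Box$

To obtain superlinear convergence, we let $q$ decrease slowly. Let $j_0$ be the smallest positive integer with $j_0^2\ge c_0(j_0+\log_2(\kappa d\tau))$.

> **Superlinear method** $\qquad$ (2.19)
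>
> For $j=j_0,j_0+1,\dots$, run $K_j=j^{18}4^j$ stages of (2.6) with $\nu=1$, $q=2^{-j}$ and $m=j$.
>
> Start the first run by (2.7) with $R_0=1$. Start each later run from the last point and the last radius of the preceding run.

Condition (2.4) holds in each run. The cubes remain nested from one run to the next, so Lemma 3 supplies the input condition. Denote by $z^{(N)}$ the output of the last stage completed within $N$ calls.

**Theorem 3** *(a) For every $b$, all random choices and $\epsilon\in(0,1)$, method (2.19) reaches accuracy $\epsilon$ within $C\tau\ln\frac{\kappa d\tau(2+D)}\epsilon$ calls.*

*(b) For almost every $b\in\mathbb R^d$, with probability one,*
$$\limsup_{N\to\infty}\frac{\ln\|z^{(N)}-H(b)\|}{N\ln N}\le-\frac12.$$

**Proof:**
(a) Consider the first stage after which the radius is at most $\epsilon$. By Lemma 3, the preceding stages cost at most $C\tau\ln\frac1\epsilon$. The last stage costs at most $C\tau\lambda$. If it is the very first stage, then $\lambda\le j_0^2\le C\ln(\kappa d\tau)$. Otherwise, its $\lambda$ is at most four times the preceding value, which is at most $2\ln\frac1\epsilon$. It remains to add the cost of (2.7).

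(b) It suffices to take $b$ uniform in a dyadic unit cube. For large $j$, the initial radius of run $j$ is below $p=2^{-j^2}$. Its initial point depends on $b$ only through its first rounded right-hand side. Thus Theorem 1 applies, and the repair cost $T_j$ of this run satisfies
$$\mathbb E\,\frac{T_j}{K_j}\le C\tau\kappa^4d^2j^{-2}+2^{-j^2/2}.$$
The right-hand side is summable. Hence $T_j=o(K_j)$ almost surely.

Suppose that after $N$ calls the method is in run $j$ and has completed $S$ stages in total. Then $K_{j-1}\le S\le2K_j$ and $K_j=O(K_{j-1})$. Consequently,
$$N\le(j+1)(S+1)+o(K_j)=(1+o(1))\,jS,\qquad\log_2N\le(2+o(1))\,j.$$
All but $o(S)$ of these stages belong to runs with index $i\ge j-\sqrt j$. A stage of run $i$ decreases the binary logarithm of the radius by $i^2-\log_2(2\kappa)$. So the current radius $R$ satisfies
$$\log_2\tfrac1R\ge(1-o(1))\,j^2S\ge\big(\tfrac12-o(1)\big)N\log_2N.$$
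Lemma 3 and Fubini's theorem complete the proof. $\Box$

## 3 Solving strongly monotone VI

Let $Q\subseteq E$ be nonempty, closed and convex, and let $g:Q\to E$ satisfy (1.1). For $b\in E$, consider the problem
$$\text{Find }x^*(b)\in Q:\quad\langle g(x^*(b))-b,\;y-x^*(b)\rangle\ge0\quad\forall y\in Q.\tag{3.1}$$
It has a unique solution. We use the following consequence of [12, Theorem 7]. From any point of $Q$ and for any $\eta\in(0,1)$, a deterministic method reduces the distance to $x^*(b)$ by the factor $\eta$ within $C\gamma\ln(2\gamma/\eta)$ calls. Its output belongs to $Q$.

**Theorem 4** *Let $g$ satisfy (1.1) on $Q$. Fix $\bar x\in Q$ and put $D=\|g(\bar x)-b\|$. There is a randomized method, using $\gamma$ and producing points of $Q$, with properties (a) and (b).*

*(a) For every $b$ and $\epsilon\in(0,1)$, it finds a point within distance $\epsilon$ of $x^*(b)$ in at most $C\gamma\ln\frac{n\gamma(2+D)}\epsilon$ calls.*

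*(b) For almost every $b$, with probability one, its approximation $x^{(N)}$ after $N$ calls satisfies*
$$\|x^{(N)}-x^*(b)\|\le N^{-(\frac12-o(1))N}.\tag{3.2}$$
*Thus accuracy $\epsilon\to0$ takes at most $(2+o(1))\frac{\ln(1/\epsilon)}{\ln\ln(1/\epsilon)}$ calls.*

*(c) Let $b$ be $\sigma$-diffuse and $0<\epsilon\le\sigma$. A variant of the method, which also uses $\sigma$, always reaches accuracy $\epsilon$. Its expected number of calls is at most*
$$\log_2\frac\sigma\epsilon+Cn\gamma^5\ln^8(2n\gamma)+C\gamma\,\mathbb E\ln\Big(2+\frac D\sigma\Big).\tag{3.3}$$

**Proof:**
Consider Robinson's normal map [14],
$$G(z)=g(\pi_Q(z))+z-\pi_Q(z).$$
The maps $\pi_Q$ and $I-\pi_Q$ are nonexpansive, so $G$ is $2$-Lipschitz. The equation $G(z)=b$ holds exactly when $z=x+b-g(x)$ with $x=x^*(b)$, and then $x=\pi_Q(z)$. Thus $G$ is a bijection.

Adding the inequalities (3.1) for two right-hand sides gives $\|x^*(b)-x^*(b')\|\le\gamma\|b-b'\|$. Hence $G^{-1}$ is $3\gamma$-Lipschitz. Therefore $F(w)=G(w/2)$ satisfies (2.1) with $d=n$ and a power of two $\kappa\in[6\gamma,12\gamma]$. Moreover,
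$$\|\pi_Q(w/2)-x^*(y)\|\le\tfrac12\|w-H(y)\|.\tag{3.4}$$

To define $\mathcal P(w,y,\eta)$, run the method of [12] from $\pi_Q(w/2)$, with right-hand side $y$ and reduction factor $\eta/2$. If $x'$ is its output, return $2(x'+y-g(x'))$. The distance from this point to $H(y)$ is at most $4\|x'-x^*(y)\|\le\eta\|w-H(y)\|$. Thus (2.2) holds with $\tau=C\gamma$.

Apply Theorems 2 and 3 with $\bar z=2\bar x$, and recover the approximate solutions by (3.4). $\Box$

The $o(1)$ term in (3.2) depends on the instance. The estimate (3.3) is uniform over all $g$ and $Q$.

The method does not need $g$ and $b$ separately. Given only the values of $F-b$, it can be applied to the map $F-F(\bar z)$ with right-hand side $b-F(\bar z)$. This translation preserves both null sets and $\sigma$-diffuseness.

## 4 Quasi-variational inequalities

Now let $g$ satisfy (1.1) on $E$. Let $\mathcal Q(x)$, $x\in E$, be nonempty closed convex sets such that
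$$\|\pi_{\mathcal Q(x)}(z)-\pi_{\mathcal Q(y)}(z)\|\le\alpha\|x-y\|\quad\forall x,y,z\in E,\qquad\delta\stackrel{\rm def}{=}1-\alpha\gamma>0.\tag{4.1}$$
For $(a,b)\in E\times E$, consider the problem
$$\text{Find }x_*\in\mathcal Q(x_*)+a:\quad\langle g(x_*)-b,\;y-x_*\rangle\ge0\quad\forall y\in\mathcal Q(x_*)+a.\tag{4.2}$$
We translate the sets as well as the operator because $b$ alone may have no effect. This happens, for example, when all the sets are singletons.

Conditions (1.1) and (4.1) are invariant under these translations. Let $T_{a,b}(u)$ be the solution of the VI with operator $g-b$ on the set $\mathcal Q(u)+a$, and put $\Gamma=\gamma/\delta$. We use two results of [12].

- By Theorem 6 there, $T_{a,b}$ is Lipschitz continuous with constant $1-\delta$. Its fixed point is the unique solution $x_*(a,b)$ of (4.2).
- By Theorem 8 there, a deterministic method reduces the distance to this solution by a factor $\eta\in(0,1)$ within $C\Gamma\ln(2\Gamma)\ln\frac2{\delta\eta}$ calls.

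Define a map of $E\times E$ into itself by
$$G(x,z)=\big(x-\pi_{\mathcal Q(x)}(z),\ \ g(x)+z-\pi_{\mathcal Q(x)}(z)\big).$$
One value of $G$ costs one call.

**Lemma 4** *The map $G$ is a $4$-Lipschitz bijection. Its inverse is $6\Gamma$-Lipschitz and is given by*
$$G^{-1}(a,b)=\big(x_*,\ x_*-a+b-g(x_*)\big),\qquad x_*=x_*(a,b).\tag{4.3}$$

**Proof:**
The equation $G(x,z)=(a,b)$ means that $z=x-a+b-g(x)$ and $x-a=\pi_{\mathcal Q(x)}(z)$. Given the first relation, the second is equivalent to (4.2). This proves (4.3).

Denote increments by $\Delta$. Since $\alpha<1$, each component of $G$ changes by at most $2\|\Delta x\|+\|\Delta z\|$. So $G$ is Lipschitz continuous with constant $\sqrt{10}<4$.

Fix $u$, and consider $x=T_{a,b}(u)$ for two values of $(a,b)$. Adding the two variational inequalities gives
$$\langle\Delta g-\Delta b,\ \Delta x-\Delta a\rangle\le0.$$
By (1.1), this implies $\|\Delta x\|\le\gamma\|\Delta b\|$ if $\Delta a=0$, and $\|\Delta x\|\le\gamma\|\Delta a\|$ if $\Delta b=0$. Since $T_{a,b}$ is a contraction with constant $1-\delta$, its fixed point satisfies
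$$\|\Delta x_*\|\le\Gamma(\|\Delta a\|+\|\Delta b\|).$$
By (4.3), the increment of $G^{-1}$ is at most $4\Gamma(\|\Delta a\|+\|\Delta b\|)\le6\Gamma\|\Delta(a,b)\|$. $\Box$

**Theorem 5** *Assume (1.1) and (4.1). Fix $\bar x\in E$, and put $D=\|G(\bar x,\bar x)-(a,b)\|$. There is a randomized method, using $\gamma$ and $\alpha$, with properties (a) and (b).*

*(a) For every $(a,b)$ and $\epsilon\in(0,1)$, it finds a point within distance $\epsilon$ of $x_*(a,b)$ in at most $C\Gamma\ln(2\Gamma)\ln\frac{n\Gamma(2+D)}\epsilon$ calls.*

*(b) For almost every $(a,b)$, with probability one,*
$$\|x^{(N)}-x_*(a,b)\|\le N^{-(\frac12-o(1))N}.$$

*(c) Let $(a,b)$ be $\sigma$-diffuse and $0<\epsilon\le\sigma$. A variant of the method, which also uses $\sigma$, always reaches accuracy $\epsilon$. Its expected number of calls is at most*
$$\log_2\frac\sigma\epsilon+Cn\Gamma^5\ln^9(2n\Gamma)+C\Gamma\ln(2\Gamma)\,\mathbb E\ln\Big(2+\frac D\sigma\Big).$$

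**Proof:**
By Lemma 4, $F(w)=G(w/4)$ satisfies (2.1) with $d=2n$ and a power of two $\kappa\in[24\Gamma,48\Gamma]$.

Let $w=4(x,z)$ and $y=(a',b')$. To define $\mathcal P(w,y,\eta)$, run the method of [12] from $x$, with data $(a',b')$ and reduction factor $\eta/3$. If $x'$ is its output, return
$$4\big(x',\ x'-a'+b'-g(x')\big).$$
By (4.3), the distance from this point to $H(y)$ is at most $12\|x'-x_*(a',b')\|\le\eta\|w-H(y)\|$. Thus (2.2) holds with $\tau=C\Gamma\ln(2\Gamma)$.

Apply Theorems 2 and 3 with $\bar z=4(\bar x,\bar x)$. From an output $w$, take the first component of $w/4$ as the approximate solution. $\Box$

In [12, Corollary 3], the term $\ln\frac1\epsilon$ is multiplied by a quantity of order $\Gamma\ln(2\Gamma)$. In parts (b) and (c), the leading term as $\epsilon\to0$ does not depend on $\gamma$, $\delta$ or $n$.

## 5 Lower complexity bounds

In this section $Q=E$, so the results also apply to QVI with $\mathcal Q(x)\equiv E$. A *method* is any measurable rule that chooses its queries and approximations using $b$, the previous values of $g$, and its own random choices.

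The first result shows that the exponent $\frac12$ in (3.2) is exact. Its proof uses a random midpoint construction of an increasing function, of the kind used in [5], with square-summable amplitudes.

**Theorem 6** *Let $n\ge1$ and $\gamma>1$. For any method, there is an operator $g$ satisfying (1.1) such that, for almost every $b$, with probability one,*
$$\liminf_{N\to\infty}\frac{\ln\|x^{(N)}-x^*(b)\|}{N\ln N}\ge-\frac12.\tag{5.1}$$

**Proof:**
We give the proof for $n=1$. For $n>1$, let $g$ be the identity in the remaining coordinates, and fix the remaining coordinates of $b$ throughout the argument.

*1. Construction.* Put $a_j=\big(16\sqrt{j+1}\,\ln(j+3)\big)^{-1}$. Then $a_j\le\frac1{16}$, $\sum a_j^2<\infty$ and $a_j=j^{-1/2+o(1)}$.

With each closed dyadic interval $I$ of length $2^{-j}$, $j\ge0$, associate an independent variable $\xi_I$, uniform on $[-1,1]$. Define numbers $t_I$ and $c_I$ recursively. On unit intervals put $t_I=0$. Put $c_I=a_j\xi_I(1-t_I^2)$, and assign the values $t_I+c_I$ and $t_I-c_I$ to the left and right halves of $I$. By induction, $|t_I|<1$. Let
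$$h(y)=\sum_Ic_I\operatorname{dist}(y,\mathbb R\setminus I),\qquad H(y)=\tfrac{\gamma+1}2\,y+\tfrac{\gamma-1}2\,h(y).$$
The series converges uniformly, and its partial sums over levels have slopes $t_I$. Thus the difference quotients of $H$ lie in $[1,\gamma]$, and $g=H^{-1}$ satisfies (1.1).

By Fubini's theorem, it suffices to prove (5.1) almost surely for each fixed $b$ that is normal in base two. Let $I_j$ be the interval of length $2^{-j}$ containing $b$, and write $\xi_j,t_j,c_j$ for its variables. Fix all other $\xi_I$ and the random choices of the method. Put $x^*=H(b)$, and let $\mathcal G_j$ be generated by $\xi_0,\dots,\xi_{j-1}$.

We first note that
$$\inf_j(1-t_j^2)>0\quad\text{almost surely}.\tag{5.2}$$
Indeed, for either sign, $1\pm t_{j+1}=(1\pm t_j)(1+\chi_j)$, where the $\chi_j$ are martingale differences with $|\chi_j|\le2a_j$. Both $\sum\chi_j$ and $\sum\chi_j^2$ converge almost surely, so the products have positive limits.

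*2. The remaining uncertainty.* Call a level $j$ *central* if $b$ lies in the middle half of $I_j$. We have $|\partial c_i/\partial t_i|\le\frac18$ and $|\partial t_{i+1}/\partial t_i|\le\frac98$. Therefore, for a central level $j$,
$$\frac{\partial h(b)}{\partial\xi_j}\ge a_j(1-t_j^2)\Big[2^{-j-2}-\sum_{i>j}\tfrac18\big(\tfrac98\big)^{i-j-1}2^{-i-1}\Big]\ge a_j(1-t_j^2)\,2^{-j-3}.$$
Hence, for any $\mathcal G_j$-measurable $x$ and $s>0$,
$$\mathbb P\big(|x-x^*|\le s2^{-j}\mid\mathcal G_j\big)\le sW_j,\qquad W_j=\frac{16}{(\gamma-1)a_j(1-t_j^2)}.\tag{5.3}$$

*3. The progress of one query.* The interval $H(I_j)$ contains $x^*$ and has length at most $\gamma2^{-j}$. Both this interval and the values of $g$ outside it are determined by $\mathcal G_j$.

Define stopping times as follows. Let $J_0$ be the first central level. Let $J_k'$ be the first $j\ge J_k$ for which query $k+1$ lies outside $H(I_j)$. Let $J_{k+1}$ be the first central level that is at least $J_k'$. By induction, $\mathcal G_{J_k}$ determines the first $k$ answers, the next query, and $x^{(k)}$.

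By (5.3), for all real $t\ge0$,
$$\mathbb P(J_k'-J_k>t\mid\mathcal G_{J_k})\le2\gamma W_{J_k}2^{-t}.$$
In particular, all these times are finite almost surely. Put $Y_k=J_k'-J_k-\log_2(2\gamma W_{J_k})$. Since $2\gamma W_{J_k}\ge1$, we have $\mathbb P(Y_k>t\mid\mathcal G_{J_k})\le2^{-t}$ for $t\ge0$. Hence $\mathbb E(2^{Y_k/2}\mid\mathcal G_{J_k})\le2$, and
$$\mathbb P\Big(\sum_{k<N}Y_k>4N\Big)\le2^{-N}.$$
By the Borel–Cantelli lemma and (5.2), almost surely,
$$\sum_{k<N}(J_k'-J_k)\le N\log_2\frac1{a_{J_N}}+O(N).\tag{5.4}$$

*4. Conclusion.* A level $j$ is noncentral exactly when the binary digits $j+1$ and $j+2$ of $b$ coincide. Fix $l\ge2$. By normality, the levels that begin a run of $l$ noncentral levels have density $2^{-l}$. All but at most $l$ levels of each interval $[J_k',J_{k+1})$ are of this type. Thus
$$\sum_{k<N}(J_{k+1}-J_k')\le lN+2^{1-l}J_N+O(1).$$
Together with (5.4), this gives
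$$(1-2^{1-l})J_N\le N\log_2(1/a_{J_N})+O(N).$$
It follows first that $J_N\le N^{1+o(1)}$. Since $l$ is arbitrary, we then get $J_N\le(\frac12+o(1))N\log_2N$.

Finally, (5.3) and the Borel–Cantelli lemma show that, for all large $N$,
$$|x^{(N)}-x^*|\ge\frac{2^{-J_N}}{N^2W_{J_N}}.$$
By (5.2), $W_{J_N}\le N^{O(1)}$. This proves (5.1). $\Box$

The second result shows that the additive term in (3.3) must grow linearly with the dimension.

**Theorem 7** *There is an absolute constant $c>0$ with the following property. Let $\gamma\ge7$, let $n$ be large enough, and let $b$ be uniform in $[1,2]^n$. Then there is $\epsilon\in(0,1)$ such that any method that always returns a point within distance $\epsilon$ of the solution makes on average at least*
$$\log_2\tfrac1\epsilon+cn$$
*calls for some linear operator satisfying (1.1).*

**Proof:**
Let $U$ be a uniformly distributed orthogonal matrix, independent of $b$. Put $A=I-\frac34U$ and $g(x)=\frac47Ax$. Then (1.1) holds. Take $N=\lfloor c_1n\rfloor$ with a small absolute constant $c_1$, and $\epsilon=\frac12\,3^{-(N+1)/2}$.

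Count the output as one more query. By adding extra directions if necessary, we obtain nested subspaces $V_k$ of dimension $k$ that contain the first $k$ queries. We reveal $U$ on these subspaces. Put $d_k=\operatorname{dist}(b,AV_k)$.

Let $v\perp V_k$ be the next unit direction. Given the past, $Uv$ is uniform on the unit sphere of $(UV_k)^\perp$. Let $\Pi$ be the projection onto the span of $AV_k$, $b$ and $v$. Then $\mathbb E\|\Pi Uv\|^2\le\frac{k+2}{n-k}$. By concentration on the sphere and a union bound, for small $c_1$ and large $n$, we have $\|\Pi Uv\|\le\frac1{20}$ for all $k\le N$ with probability at least $0.99$.

On this event, computing a Gram determinant in two ways gives
$$\frac{d_{k+1}^2}{d_k^2}=\frac{\operatorname{dist}^2(Av,\ AV_k+\mathbb Rb)}{\operatorname{dist}^2(Av,\ AV_k)}\ge\frac{\frac9{16}\big(1-\frac1{400}\big)}{\frac{25}{16}+\frac3{40}}>\frac13.$$
Hence every $x\in V_{N+1}$ satisfies
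$$\|x-x^*(b)\|\ge\|g(x)-b\|\ge d_{N+1}>\epsilon.$$
So the method needs more than $N$ calls on this event.

Therefore, for some $U$, the expected number of calls is at least $0.99N$. Since $\log_2\frac1\epsilon\le0.8N+2$, the statement follows. $\Box$

We do not know the best dependence of the additive term in (3.3) on $\gamma$, and we make no claim that the fifth power is necessary.
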